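# Window-Oblivious Online Bin Packing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Motivated by cloud workloads that fluctuate on unknown time scales, we study online bin packing of permanent items of finitely many types against the sliding-window benchmark of Gupta and Radovanovic. Their algorithm has regret $O(\sqrt{nL})$ on $n$ items once it is tuned to the window length $L$. We ask what it costs to compete with every window length at once.

For every fixed configuration set, we give a deterministic algorithm whose regret on every item sequence is $O(L\log L)$ for all $L\ge2$ simultaneously, independently of $n$. The algorithm lets each time scale pay for its own safety stock out of the bins it has saved. The bound is optimal, even for randomized algorithms, with bins of size 7 and items of sizes 2 and 3. A single known window costs only $O(L)$.

The same algorithm has regret $O(k\log k)$ against the best offline packing with $k$ open bins, for all $k\ge2$. Its constant can be exponential in the number of item types, which we prove unavoidable for this benchmark. For windows whose length is a power of two, a variant has small explicit constants. For independent, non-identically distributed items and a known horizon, we obtain regret $O(\sqrt n)$ against all windows $L\le\sqrt n$ at once.

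**Categories and Subject Descriptors**

F.1.2 [**Modes of Computation**]: Online computation; F.2.2 [**Nonnumerical Algorithms and Problems**]: Sequencing and Scheduling

**Keywords**

Online bin packing; Non-i.i.d. input; Lagrangian bound; Bounded space

## 1. MODEL NOTATION AND DEFINITIONS

Items of types $j\in[J]$ arrive one at a time. Each must be placed in a bin on arrival, and it stays there forever. A configuration is a vector $c\in\mathbb Z_{\ge0}^J$ of item counts. The finite set $\mathcal C$ of feasible configurations contains the unit vectors $e_j$ and is closed under removing items. Let $m$ be the largest number of items in a configuration.

We write the $t$-th item as a unit vector $a_t$, put $a_t=0$ outside $1\le t\le n$, and let $a(s,t]=a_{s+1}+\dots+a_t$. The number of bins that algorithm $A$ uses is $N^A(n)$. Its *regret* against a benchmark is $N^A(n)$ minus that benchmark. We write $\ln^+x=\max\{\ln x,0\}$.

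For $z\in\mathbb R^J_{\ge0}$, the configuration LP and its dual are

$$b(z)=\min\Big\{\sum_{c\ne0}x_c:\ \sum_{c\neq 0} x_c\,c=z,\ x\ge0\Big\}=\max_{y\in P}\,y\cdot z,$$

where $P=\{y\ge0:\ y\cdot c\le1\text{ for all }c\in\mathcal C\}$. We may require $y\ge0$ because $\mathcal C$ is closed under removing items. The function $b$ is monotone, subadditive, positively homogeneous and 1-Lipschitz in $\ell_1$.

**Window benchmark:** For an integer $L\ge1$, let

$$W_L=\frac1L\sum_{t=1}^{n+L-1}b\big(a(t-L,t]\big).$$

On a fixed sequence this is the smoothed benchmark of [6, Theorem 2], with window parameter $L-1$, up to boundary terms of size at most $L$.

**Bounded-space benchmark:** A bin *crosses* time $t$ if it holds both one of the first $t$ items and a later item. Let $OPT_k$ be the least number of bins in an offline packing in which at most $k$ bins cross each time. Every packing that keeps at most $k$ bins open is of this kind.

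**The question:** Longer windows allow better packings, but an online algorithm must hold more partly filled bins to exploit them. Those bins are wasted if the input stops. Which regret can one algorithm guarantee against all $W_L$ simultaneously?

Theorems 2 and 3 show that, for fixed $\mathcal C$ and any budget $R\ge1$, one can have regret

$$O\big(R+L+L\ln^+(L/R)\big)\quad\text{for every }L.$$

Theorem 4 exhibits a configuration set on which regret $R$ against $W_1$ forces regret $\Omega(L\ln(L/R))$ against $W_L$, once $L/R$ exceeds a constant. Thus the whole trade-off is determined up to constants in that range.

### 1.1 Review of Bin Packing Literature

**Stochastic and non-i.i.d. input:** The Sum of Squares rule [4] and the Lagrangian algorithm PD-exp [6] were designed for i.i.d. items from an unknown distribution. Gupta and Radovanovic [6] also bound the regret of PD-exp against the window benchmark. With step size $\epsilon$ their bound has order $n\epsilon L+1/\epsilon+L$, which gives $\sqrt{nL}$ after tuning. They study non-i.i.d. input further in [7]. Neely's guarantees against finite lookahead in networks [9] have the same form. Darmasubramanian et al. [5] obtain $OPT+o(OPT)$ bins for non-identical distributions and real sizes, given a sample from each distribution in advance. We use no advance information, and we know of no earlier window bound for bin packing that is independent of $n$.

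**Bounded space:** Chrobak, Sgall and Woeginger [3] compare algorithms with two open bins against the optimal packing with two open bins, for real sizes. Our online algorithm may keep any number of bins open.

**Techniques:** Reserving slots in planned bins is standard [1, 5], and [1] also plans from a sliding window. Acting only on large coordinates of a re-solved LP appears in Banerjee and Freund [2], for a known distribution and horizon. Risking only what has already been earned, at a logarithmic price, is the idea behind parameter-free online learning [10, 11]. The construction in Theorem 5 is modelled on the Klee–Minty cube [8].

## 2. ALGORITHMS

We first design fractional *plans*. After seeing item $t$, a plan buys $u_{t,c}\ge0$ bins of each nonempty configuration $c$. Its *cost* and *backlog* are

$$Q(s,t]=\sum_{s<\tau\le t}\sum_c u_{\tau,c},\qquad z_t=a(0,t]-\sum_{\tau\le t}\sum_c u_{\tau,c}\,c .$$

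We abbreviate $Q(t)=Q(0,t]$.

**Lemma 1.** *Every plan can be executed online with at most*

$$Q(n)+|\mathcal C|+\sum_{j}\max_{0\le t\le n}z_t(j)\quad\text{bins.}$$

*Proof.* On seeing item $t$, bring the number of bins reserved for each configuration $c$ up to $\lceil\sum_{\tau\le t}u_{\tau,c}\rceil$. Put the item in a vacant reserved slot of its type. If there is none, put it alone in an extra bin.

At most $Q(n)+|\mathcal C|$ bins are reserved. When an extra bin is opened for type $j$ at time $t$, all reserved slots of type $j$ are full. The number of extra bins of type $j$ is then the number of type-$j$ items minus the number of type-$j$ slots, which is at most $z_t(j)$. ∎

### 2.1 Reinvesting Savings

A *ladder* is a sequence of plans $i=0,1,2,\dots$ with scales $S_i>0$ satisfying $S_{i+1}\ge2S_i$. On every input it must satisfy:

- **(L1)** $0\le z^i_t(j)\le S_i/J$ for all $i,t,j$.
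- **(L2)** $Q_i(s,t]\le Q_{i-1}(s,t]+S_i$ for all $i\ge1$ and $s\le t$.

So a higher plan needs more stock, but it is never much worse on any interval. The algorithm simulates the plans and follows a mixture of them.

> **Algorithm REINVEST** (budget $R>0$): At time $t$
>
> - For $i\ge1$, compute the saving $G_i(t)=Q_{i-1}(t)-Q_i(t)$ and its scaled record $g_i(t)=\max_{0\le s\le t}G_i(s)/S_i$.
> - With $\epsilon_i=\min\{1,R^2/S_i^2\}$, define the stake
> $$\phi_i(t)=\begin{cases}\min\{1,\ \epsilon_ie^{g_i(t)/5}\}&\text{if }g_i(t)\ge1,\\0&\text{otherwise.}\end{cases}$$
> - Set $\psi_0(t)=1$ and $\psi_i(t)=\max_{l\ge i}\phi_l(t)$ for $i\ge1$.
> - Buy $u_t=\sum_{i\ge0}\big(\psi_i(t)-\psi_{i+1}(t)\big)u^i_t$, and place the item as in Lemma 1.

Backlogs in a ladder are nonnegative, so $G_i(t)\le Q_{i-1}(t)\le t$. Hence $\phi_i(t)=0$ when $S_i>t$, and only $O(\log t)$ plans matter at time $t$.

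**Theorem 1.** *For any ladder, any input and every $\ell\ge0$, REINVEST satisfies*

$$N(n)\le Q_\ell(n)+S_\ell\Big(4+20\ln^+\frac{S_\ell}{R}\Big)+20R+|\mathcal C|.$$

*Proof.* Each $\psi_i(t)$ is nondecreasing in $t$ and nonincreasing in $i$. Write $\phi_i=\phi_i(n)$ and $\psi_i=\psi_i(n)$.

*Backlog.* For $\xi\in(0,1]$ let $i(\xi,t)=\max\{i:\psi_i(t)\ge\xi\}$. The purchase $u_t$ is the average over $\xi$ of $u_t^{i(\xi,t)}$.

For fixed $\xi$, the steps with $i(\xi,t)=i$ form an interval, which is empty unless $\xi\le\psi_i$. Over any part of that interval starting at its left end, the backlog increments of plan $i$ telescope to at most $S_i/J$ in each coordinate, by (L1). Therefore the mixture has

$$z_t(j)\le\frac1J\sum_{i\ge0}\psi_iS_i .$$

*Cost.* The mixture costs $Q_0(n)-\sum_{i\ge1}\Pi_i$, where

$$\Pi_i=\sum_{t=1}^n\psi_i(t)\big(G_i(t)-G_i(t-1)\big)=\int_0^1\big(G_i(n)-G_i(\tau_i(\xi))\big)\,d\xi .$$

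Here $\tau_i(\xi)$ is the last $t\in\{0,\dots,n\}$ with $\psi_i(t)<\xi$. Since $Q_0(n)=Q_\ell(n)+\sum_{i=1}^{\ell}G_i(n)$, Lemma 1 gives

$$N(n)-Q_\ell(n)-|\mathcal C|\le\sum_{i=0}^{\ell}S_i+\sum_{i=1}^{\ell}\big(G_i(n)-\Pi_i\big)+\sum_{i>\ell}\big(\psi_iS_i-\Pi_i\big).\tag{1}$$

At time $\tau_i(\xi)$ the stake of level $i$ is below $\xi$, so

$$G_i(\tau_i(\xi))\le S_i\big(1+5\ln^+(\xi/\epsilon_i)\big).\tag{2}$$

*Levels $i\le\ell$.* By (2),

$$G_i(n)-\Pi_i=\int_0^1G_i(\tau_i(\xi))\,d\xi\le S_i\big(1+10\ln^+(S_i/R)\big).$$

Since $\sum_{i\le\ell}S_i\le2S_\ell$, the first two sums in (1) total at most $S_\ell(4+20\ln^+(S_\ell/R))$.

*Levels $i>\ell$.* By (L2), $G_i$ never falls more than $S_i$ below an earlier value. In particular,

$$G_i(n)\ge S_i(g_i(n)-1)\ge S_i\big(5\ln^+(\phi_i/\epsilon_i)-1\big).$$

We bound the integrand of $\Pi_i$ on three ranges. For $\xi\le\phi_i$ we use the last display and (2). For $\phi_i<\xi\le\psi_i$ the integrand is at least $-S_i$. For $\xi>\psi_i$ it is zero. Because

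$$\int_0^{\phi}\big(\ln^+(\phi/\epsilon)-\ln^+(\xi/\epsilon)\big)d\xi=(\phi-\epsilon)^+,$$

we get

$$\Pi_i\ge S_i\big(5(\phi_i-\epsilon_i)-2\phi_i-(\psi_i-\phi_i)\big)=S_i(4\phi_i-\psi_i-5\epsilon_i).$$

Also $\psi_i\le\sum_{l\ge i}\phi_l$, so $\sum_{i>\ell}S_i\psi_i\le2\sum_{l>\ell}S_l\phi_l$. The last sum in (1) is therefore at most

$$\sum_{i>\ell}S_i(2\psi_i-4\phi_i+5\epsilon_i)\le5\sum_i\min\{S_i,R^2/S_i\}\le20R.\qquad∎$$

### 2.2 Windows of Dyadic Length

> **Plan WINDOW($L$):** At time $t$
>
> - Solve the LP for $a(t-L,t]$, and buy $1/L$ times an optimal solution.

This plan covers each item in $L$ equal instalments. Its backlog and cost satisfy

$$z_t=\sum_{r=0}^{L-1}\frac{L-1-r}{L}\,a_{t-r},\qquad \|z_t\|_1\le\frac{L-1}2,\qquad Q(n)+b(z_n)\le W_L.\tag{3}$$

The last inequality holds by subadditivity, because $z_n=\frac1L\sum_{t=n+1}^{n+L-1}a(t-L,t]$. By Lemma 1, one known window therefore costs regret at most $JL/2+|\mathcal C|$.

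**Theorem 2.** *The plans WINDOW($2^i$), with $S_i=J2^{i-1}$, form a ladder. With this ladder, on every input and for every power of two $L$,*

$$N(n)\le W_L+JL\Big(2+10\ln^+\frac{JL}{2R}\Big)+20R+|\mathcal C| .$$

*In particular, $R=J/2$ gives regret at most $JL(2+10\ln L)+10J+|\mathcal C|$.*

*Proof.* Condition (L1) follows from (3). For (L2), let $L=2^{i-1}$ and let $\delta_t=b(a(t-L,t])/L\in[0,1]$ be the cost of plan $i-1$ at step $t$. By subadditivity, plan $i$ pays at most $(\delta_t+\delta_{t-L})/2$ at that step. Summing over an interval gives

$$Q_i(s,t]\le Q_{i-1}(s,t]+L/2\le Q_{i-1}(s,t]+S_i.$$

Now apply Theorem 1 and (3). ∎

### 2.3 All Windows and Bounded-Space Packings

The proof above uses divisibility of the window lengths. To handle every length, we compete with a Lagrangian bound in which the multipliers may be changed at a price of $k$ per change. For real $k>0$, define

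$$\Lambda_k(s,t]=\max\Big\{\sum_{r=1}^p b\big(a(I_r)\big)-k(p-1)\Big\}.$$

The maximum is over all partitions of $(s,t]$ into consecutive intervals $I_1,\dots,I_p$. Write $\Lambda_k=\Lambda_k(0,n]$. This quantity is nonincreasing in $k$.

**Lemma 2.** *(a) If a plan always has $z_t\ge0$ and $b(z_t)\le k$, then $\Lambda_k(s,t]\le Q(s,t]+b(z_t)$.*

*(b) For every integer $k\ge1$, $\Lambda_k\le\min\{W_k,OPT_k\}$.*

*Proof.* (a) The items of a piece $(\sigma,\tau]$ are covered by the purchases made in that piece together with $z_\tau$. Hence $b(a(\sigma,\tau])\le Q(\sigma,\tau]+b(z_\tau)$. Sum over the pieces.

(b) Part (a) and (3) give $\Lambda_k\le W_k$. Next take a packing that attains $OPT_k$. At least $b(a(I_r))$ of its bins meet $I_r$. A bin that meets $q$ pieces crosses at least $q-1$ cuts, and each cut is crossed by at most $k$ bins. Thus $\sum_rb(a(I_r))\le OPT_k+k(p-1)$. ∎

Let $V$ be the vertex set of $P$. Let $\gamma\in(0,1]$ be the smallest positive value of $1-v\cdot c$ over $v\in V$ and $c\in\mathcal C$. Each vertex solves a $J\times J$ integer system whose rows have Euclidean norm at most $m$. Cramer's rule and Hadamard's inequality therefore give $\gamma\ge m^{-J}$.

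> **Plan THRESHOLD($k$):** Let $\theta=k/\gamma$. At time $t$
>
> - Find a basic optimal solution $x$ of the LP for $z_{t-1}+a_t$.
> - Buy $u_{t,c}=(x_c-\theta)^+$ bins of each configuration $c$.

**Lemma 3.** *THRESHOLD($k$) has $z_t\ge0$, $b(z_t)\le J\theta$ and $\|z_t\|_1\le mJ\theta$. For all $s<t$,*

$$Q(s,t]+b(z_t)-b(z_s)\le\Lambda_k(s,t].$$

*Proof.* The vector $x'_c=\min\{x_c,\theta\}$ is feasible for $z_t$. It is also optimal, since otherwise $x$ could be improved. It has at most $J$ positive entries, which proves the bounds on the backlog.

For $v\in V$ define

$$D_v(t)=b(z_t)-v\cdot z_t=\sum_cx'_c(1-v\cdot c)\ge0 .$$

Every configuration bought at time $t$ has $x'_c=\theta$. So if $D_v(t)<k=\gamma\theta$, then every configuration bought at time $t$ satisfies $v\cdot c=1$.

We build a partition backwards from $t_0=t$. Given $t_r>s$, choose $v\in V$ with $D_v(t_r)=0$. Let $t_{r+1}$ be the last time $\tau$ with $s<\tau<t_r$ and $D_v(\tau)\ge k$, or let $t_{r+1}=s$ if there is none.

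All purchases in $I=(t_{r+1},t_r]$ satisfy $v\cdot c=1$. Hence $Q(I)=v\cdot(a(I)+z_{t_{r+1}}-z_{t_r})$, and

$$Q(I)+b(z_{t_r})-b(z_{t_{r+1}})=v\cdot a(I)-D_v(t_{r+1})\le b(a(I))-D_v(t_{r+1}).$$

The subtracted term is at least $k$ at each interior cut and is nonnegative at $s$. Summing over the pieces proves the lemma. ∎

Put $\rho=2J/\gamma$ and $\Gamma=mJ\rho^2\le4J^3m^{2J+1}$.

**Theorem 3.** *The plans THRESHOLD($\rho^i$), with $S_i=mJ\rho^{i+1}$, form a ladder. With this ladder, on every input and for every real $k\ge1$,*

$$N(n)\le\Lambda_k+\Gamma k\Big(4+20\ln^+\frac{\Gamma k}{R}\Big)+20R+|\mathcal C| .$$

*For integer $k$, the same bound holds with $W_k$ or $OPT_k$ in place of $\Lambda_k$.*

*Proof.* By Lemma 3, plan $i$ has $b(z_t^i)\le\rho^{i+1}/2$ and $\|z_t^i\|_1\le m\rho^{i+1}/2$. This gives (L1). Apply Lemma 3 to plan $i$ and then Lemma 2(a) to plan $i-1$:

$$Q_i(s,t]\le\Lambda_{\rho^i}(s,t]+\tfrac12\rho^{i+1}\le Q_{i-1}(s,t]+\tfrac12\rho^i+\tfrac12\rho^{i+1}.$$

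This gives (L2).

Let $\ell\ge0$ be least with $\rho^\ell\ge k$. Then $S_\ell\le\Gamma k$, and Lemma 3 gives $Q_\ell(n)\le\Lambda_{\rho^\ell}\le\Lambda_k$. Apply Theorem 1 and Lemma 2(b). ∎

#### 2.3.1 Guarantees against random non-i.i.d. input

As in [6], let $a_t$ be drawn from a distribution $F_t$ that may depend on the earlier items. Let $W_L(F)$ and $\Lambda_k(F)$ be defined as before, with the probability vectors $F_t$ in place of $a_t$. The proof that $\Lambda_L\le W_L$ applies to them unchanged.

**Corollary 1.** *Fix $\mathcal C$ and let $n\ge2$. For all $L\ge1$ simultaneously, the algorithm of Theorem 3 satisfies*

$$\mathbf E[N(n)]-\mathbf E[W_L(F)]\le\begin{cases}O\big(\sqrt n+L\ln(2+L/\sqrt n)\big)&\text{if }R=\sqrt n,\\[2pt] O\big(\sqrt{n\ln n}+L\ln2L\big)&\text{if }R=1 .\end{cases}$$

*Only the first choice requires knowing $n$.*

*Proof.* Let $M_t=\sum_{s\le t}(a_s-F_s)$. This is a martingale with $\mathbf E\|M_n\|_2^2\le n$. Fix $k\ge L$. Put $\tau_0=0$, and let $\tau_{r+1}$ be the first $t>\tau_r$ with $\|M_t-M_{\tau_r}\|_1\ge k$. Let $\nu$ be the number of $r\ge1$ with $\tau_r\le n$.

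Each completed increment has $\ell_1$ norm in $[k,k+2]$, and hence squared Euclidean norm at least $k^2/J$. Orthogonality of martingale increments gives $\mathbf E\nu\le Jn/k^2$.

If $(s,t]$ contains $\nu'$ of the stopping times, then $\|M_t-M_s\|_1\le2k+(k+2)\nu'$. Since $b$ is 1-Lipschitz, summing over the pieces of any partition yields

$$\Lambda_{3k}\le\Lambda_k(F)+2k+(k+2)\nu .$$

Therefore $\mathbf E\Lambda_{3k}\le\mathbf EW_L(F)+2k+3Jn/k$. Apply Theorem 3 at $3k$, taking $k=\max\{L,\sqrt n\}$ in the first case and $k=\max\{L,\sqrt{n/\ln n}\}$ in the second. ∎

For independent items, $W_L(F)$ is the benchmark of [6] up to boundary terms. With $L=n^\alpha$, the regret falls from $O(n^{(1+\alpha)/2})$ to $O(\sqrt n+n^\alpha\ln n)$, and $\alpha$ need not be known.

When $F_t$ depends on the history, [6] takes the expectation inside $b$, whereas we keep it outside. Our benchmark is then larger, and some such change is necessary. Take bins of size 7, let the first item have size 2 or 3 with equal probability, and let all later items copy it. Every packing uses at least $5n/12$ bins in expectation, while the averaged distribution has $b=3/8$.

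## 3. LOWER BOUNDS

Both lower bounds rest on one accounting inequality. Split the input into rounds. Round $s$ has item counts $d_s$ and a price vector $y_s\in P$ whose coordinates are all at least $\eta>0$. Put $Y_t=\sum_{s\le t}y_s\cdot d_s$.

Call a nonempty bin *extendable* if some item can still be added to it. After round $s$, let $N_s$ be the number of bins, $h_s$ the number of extendable bins, and $H_s\in\mathbb Z_{\ge0}^J$ the total contents of the extendable bins.

**Lemma 4.** *Every packing satisfies*

$$N_t-Y_t\ge\eta h_t+\sum_{s<t}(y_{s+1}-y_s)\cdot H_s .$$

*Proof.* Consider a bin used by round $t$, with contents $c(s)$ after round $s$. Let $t'$ be the round in which it becomes nonextendable, or $t'=t$ if it is still extendable. By summation by parts, its contribution to $Y_t$ is

$$y_{t'}\cdot c(t')-\sum_{s<t'}(y_{s+1}-y_s)\cdot c(s).$$

The first term is at most 1. It is at most $1-\eta$ if the bin is still extendable. Sum over the bins. ∎

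### 3.1 The Price of an Unknown Window

**Theorem 4.** *Let bins have size 7 and items have sizes 2 and 3. Suppose a possibly randomized online algorithm has $\mathbf EN\le W_1+R$ on every input, where $R>0$. Then for every integer $L\ge\max\{R,6\}$ there is an input on which*

$$\mathbf EN\ge W_L+\frac L{28}\ln\frac LR-2L .$$

*The same holds with $OPT_1$ and $OPT_L$ in place of $W_1$ and $W_L$.*

*Proof.* The maximal configurations are $(3,0)$, $(2,1)$ and $(0,2)$. Hence $b(z)=\max\{y'\cdot z,\ y''\cdot z\}$, where $y'=(\frac13,\frac13)$ and $y''=(\frac14,\frac12)$.

Odd rounds consist of $L$ items of size 2 and have price $y'$. Even rounds consist of $L$ items of size 3 and have price $y''$. On the first $t$ rounds, $W_1=Y_t$.

*The algorithm's savings grow at most geometrically.* The extendable configurations are $(1,0)$, $(2,0)$, $(0,1)$ and $(1,1)$. Each has $|(y''-y')\cdot c|\le1/6$. With $\Sigma_t=\sum_{s\le t}\mathbf Eh_s$, Lemma 4 gives

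$$R\ge\mathbf EN_t-Y_t\ge\tfrac14\mathbf Eh_t-\tfrac16\Sigma_{t-1}.$$

Thus $\Sigma_t\le\frac53\Sigma_{t-1}+4R$, and so $\Sigma_t\le6R((5/3)^t-1)$. After $T$ rounds,

$$\mathbf EN_T\ge Y_T-R\,(5/3)^{T-1}.\tag{4}$$

*The benchmark saves $\Omega(L)$ in every round.* Consider a window with $r$ items of size 2 and $L-r$ items of size 3. Its LP value is below the total price of its items by

$$\min\{r/12,\ (L-r)/6\}\ge\min\{r,L-r\}/12 .$$

Each of the $T-1$ boundaries between rounds is straddled by one such window for each $r=1,\dots,L-1$. Since $\sum_r\min\{r,L-r\}=\lfloor L^2/4\rfloor\ge2L^2/9$, we have

$$W_L\le Y_T-(T-1)L/54 .\tag{5}$$

Choose $T-1=\lfloor\log_{5/3}(L/R)\rfloor$. Then (4), (5) and $54\ln(5/3)<28$ give the claim.

For the bounded-space version, let $q=6\lfloor L/6\rfloor\ge L/2$ and use rounds of $4q$ items. Then $OPT_1\le Y_t$ after each round, so (4) still holds.

At each boundary, pack the nearest $2q$ items of size 2 and the nearest $q$ items of size 3 into $q$ bins of configuration $(2,1)$. Pack the remaining items consecutively into configurations $(3,0)$ and $(0,2)$. At most $q$ bins cross any time, and each mixed bin saves $1/6$ relative to $Y_T$. Hence $OPT_L\le Y_T-(T-1)q/6$, which is stronger than (5). ∎

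Knowing the horizon does not help if items of size 7 are also allowed. Each input in the proof can be padded to any fixed length $n\ge LT$ with such items, which adds the same amount to $N$ and to every benchmark. With $R=\Theta(\sqrt n)$, this shows that the term $L\ln(L/\sqrt n)$ in Corollary 1 is necessary when $\sqrt n\ll L\ll n/\ln n$.

### 3.2 Dependence on the Number of Item Types

For bounded $m$, the constant $\Gamma$ is at most $2^{O(J)}$. Against $OPT_k$, exponential dependence on $J$ cannot be avoided, even if $k$ is known.

**Theorem 5.** *For every $r\ge3$ there is a configuration set with $J=6r+2$ and $m=5$ with the following property. For every sufficiently large $k$, a possibly randomized online algorithm with $\mathbf EN\le OPT_k+R$ on all inputs must have $R\ge2^rk/3000$.*

*Proof.* We construct $2^r$ price vectors along which a random walk is nearly a martingale. An offline packing profits from each price rise, while an online algorithm can profit only from the small drift.

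*Configurations.* Let $\ell=2r$. The types are $o$, the types $q_0,\dots,q_\ell$, and the types $p_i,\bar p_i$ for $1\le i\le\ell$. Write $p_0=\bar p_0=o$. The set $\mathcal C$ consists of all sub-multisets of the following, where $1\le i\le\ell$:

$$\{o,o,o,o\},\quad\{q_0,q_0,q_0,q_0,q_0\},\quad\{q_i,q_i,q_{i-1},o\},\quad\{p_i,\bar p_i,o,o\},$$

$$A_i=\{\bar p_i,p_{i-1},p_{i-1},o\},\qquad B_i=\{p_i,\bar p_{i-1},\bar p_{i-1},q_\ell\}.$$

*Prices.* Let $\epsilon=4^{-r}/20$. For $x\in\{0,\dots,2^r-1\}$, define $y^x=\frac14+\pi$ by

$$\pi(o)=0,\qquad\pi(q_i)=-\tfrac1{20}\big(-\tfrac12\big)^i,\qquad\pi(p_i)=-\pi(\bar p_i)=\epsilon\lfloor x2^{i-r}\rfloor .$$

All prices are at least $\eta=1/5$. The configurations in the first line have price exactly 1. Moreover, $\pi(q_\ell)=-\epsilon$ and $\pi(p_i)-2\pi(p_{i-1})\in\{0,\epsilon\}$. So one of $A_i,B_i$ has price 1 and the other has price $1-\epsilon$. Thus $y^x\in P$.

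Let $\mathcal T_x$ be the $J$ listed configurations of price 1. They are linearly independent, because a vector orthogonal to all of them vanishes successively at $o$, at the $q_i$, and at the pairs $p_i,\bar p_i$. Hence there are integers $D\ge1$ and $\beta^x_c$ with

$$\sum_{c\in\mathcal T_x}\beta_c^x\,c=D\,e_{p_\ell}\qquad\text{for all }x .$$

Let $M=\max_{x,c}|\beta^x_c|$, and assume $k\ge2D+4MJ$.

*Input.* A *block* for $x$ consists of the items of $M$ copies of each $c\in\mathcal T_x$, in a fixed order. Round $s$ consists of $w=\lceil k/2D\rceil$ blocks for $x_s$, and has price $y_s=y^{x_s}$.

Here $x_s$ is a simple symmetric random walk started at $2^{r-1}$ and stopped on reaching $0$ or $2^r-1$. There are $T_0=4^{r-2}$ steps and $T=T_0+1$ rounds. By Kolmogorov's inequality, the walk is stopped with probability at most $T_0/(2^{r-1}-1)^2\le4/9$. It therefore makes at least $T_0/4$ upward steps in expectation.

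*Offline packing.* At the start of a block, reserve $M+\sigma\beta^x_c$ bins of each $c\in\mathcal T_x$, for some $\sigma\in\{-1,0,1\}$. These supply the block's items plus $\sigma D$ slots of type $p_\ell$. Their number equals the $y^x$-price of what they supply. Within one round, the number of spare $p_\ell$ slots can thus be moved between $0$ and $wD$. Every crossing bin has a vacant slot, so at most $wD+2MJ\le k$ bins cross any time.

Taking $\sigma=0$ throughout shows that $OPT_k\le Y_t$ on the first $t$ rounds. On the whole input, hold $wD\ge k/2$ spare slots after round $s$ if $x_{s+1}=x_s+1$, and none otherwise. An upward step raises the price of $p_\ell$ by $\epsilon2^r$. Summation by parts gives

$$\mathbf E\,OPT_k\le\mathbf EY_T-\frac k2\cdot\epsilon2^r\cdot\frac{T_0}4=\mathbf EY_T-\frac{2^rk}{2560}.\tag{6}$$

*Online algorithm.* For $i\ge r$, the prices of $p_i$ and $\bar p_i$ are affine in $x$, so they are martingales. Every other price moves by at most $\epsilon$ per step. An extendable bin holds at most four items, and $H_s$ is determined before the next step of the walk. Hence

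$$\mathbf E[(y_{s+1}-y_s)\cdot H_s]\ge-4\epsilon\,\mathbf Eh_s .$$

Let $h^*=\max_{t\le T}\mathbf Eh_t$. Since $4\epsilon T_0=1/80$, Lemma 4 gives, for every $t\le T$,

$$R\ge\mathbf E[N_t-Y_t]\ge\tfrac15\mathbf Eh_t-\tfrac1{80}h^* .$$

It follows that $h^*\le16R/3$, and so $\mathbf EN_T\ge\mathbf EY_T-R/15$. Combining this with (6) gives $\frac{16}{15}R\ge2^rk/2560$, which proves the theorem. ∎

Theorem 5 concerns $OPT_k$ only. We leave open whether the polynomial constants of Theorem 2 can be achieved for all window lengths simultaneously.
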